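# Data-Driven Certificate Synthesis via Local Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reachability, safety and reach-while-avoid certificates learned from $N$ sampled trajectories, and bound the probability that they fail on a new trajectory. The guarantee of Rickard, Abate and Margellos, like the sharpest known compression bounds, needs an algorithm whose output survives the deletion of any number of samples outside a compression set. We show that only a few deletions matter. Our bound holds for every algorithm and every distribution. It depends on a *local compression set*, which controls deletions of at most $r$ samples, from the observed data only, and up to a tolerance. For $r=\infty$ it contains the Campi–Garatti bound. At confidence $1-\beta$, a local compression set of size $k\le N/2$ certifies a risk of order $(k+1+\ln(1/\beta))/N$ as soon as $r\ge\ln(2(k+1)/\beta)$. A lower bound shows that the trade-off between $r$ and the risk is nearly optimal. We also exhibit a non-convex synthesis problem on which the existing compression bounds exceed $1/2$, while ours is $\mathrm{polylog}(N)/N$.

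## 1 Introduction

A dynamical system can be shown to be safe, or to reach a target, by exhibiting a *certificate*: a function of the state whose level sets and increments rule out unwanted behavior [2]. When no model is available, the certificate must be learned from trajectories. One then needs to bound its *risk*, the probability that it fails on an unseen trajectory.

Rickard, Abate and Margellos [1, Theorem 1] obtain such a bound without validation data. It depends on the size of a *compression set*, a subsample from which the algorithm returns the same certificate. They assume that the distribution has no atoms, that the certificate is valid on all samples, and that the algorithm has two properties called preference and non-associativity.

The underlying theory is by now well developed. Preference, also called stability, removes a logarithmic factor from the classical compression bound [3, 4, 5], and it can be enforced by the pick-to-learn method [6]. Campi and Garatti [7, Theorem 4] prove a slightly smaller bound than that of [1] under preference alone, and Paccagnan and Tirlea [8] show that it is tight. Garatti and Campi [9] obtain a margin of order $N^{-1/2}$. Calafiore [10] finds the exact worst case for ordered (LP-type) rules. Table 1 summarizes these results.

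**Table 1.** A posteriori risk bounds.

| Result | Requirement on the algorithm | Deletions that must be harmless | Statistic |
|---|---|---|---|
| [1] | preference, non-associativity | any number | compression size |
| [7, 8, 9] | preference | any number | compression size |
| [10] | ordering | any number | smallest compression size |
| Theorem 1 | none | at most $r$, up to a tolerance | local compression size |

In view of [8, 10], no uniformly better function of the compression size exists. The statistic itself, however, can be uninformative. In non-convex problems every compression set may contain most of the data even when the risk is small. For gradient descent on an averaged smooth loss, the only compression set is typically the whole sample. We therefore change the statistic.

This paper makes three contributions.

1. We prove a risk bound for arbitrary algorithms in terms of a local compression set of depth $r$ (Theorem 1). It is the Campi–Garatti bound with a power series truncated at degree $r$. It improves on [1, Theorem 1] already at a small finite depth (Proposition 3).
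2. We prove a nearly matching lower bound at every finite depth (Theorem 2). For fixed $k$, depth of order $\ln(1/\beta)$ is necessary and sufficient for a bound of order $\ln(1/\beta)/N$.
3. We show that the gain is unbounded even under all the assumptions of [1] (Proposition 4), and we give two ways to obtain local compression sets without retraining (Section 4).

*Notation.* We write $[n]=\{1,\dots,n\}$, and $V\models\psi$ if $V$ satisfies the condition $\psi$. For $S=(\xi^1,\dots,\xi^N)$ and $D\subseteq[N]$, the multiset $S_{-D}$ is $S$ without the entries indexed by $D$. We set $\binom mk=0$ for $k>m$, $0^0=1$ and $0\cdot\infty=0$. All sets and maps are assumed measurable.

## 2 Certificates

### 2.1 Discrete-Time Dynamical Systems

We adopt the setting of [1]. The system $x(t+1)=f(x(t))$ has a bounded state space $X\subset\mathbb R^n$, with initial, unsafe and goal sets $X_I,X_U,X_G$. Its trajectories $\xi=\{x(t)\}_{t=0}^T$ form a set $\Xi\subseteq X_I\times X^T$. The map $f$ is unknown.

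The property $\phi(\xi)$ is reachability ($\xi$ visits $X_G$), safety ($\xi$ avoids $X_U$), or reach-while-avoid (both).

### 2.2 Certificates

A certificate is a continuous function $V:\mathbb R^n\to\mathbb R$, subject to a trajectory-independent condition $\psi^s$ and a trajectory-dependent condition $\psi^\Delta(\xi)$. Fix $\delta>0$ and put
$$a=\sup_{X_I}V,\qquad b=\inf_{X_U}V,\qquad \Delta_t=V(x(t+1))-V(x(t)).$$
Let $t_G$ be the first time with $V(x(t))\le-\delta$, or $T$ if there is none.

- *Reachability.* The condition $\psi^s$ requires $-\delta<\inf_{X_I}V\le a\le0$, $V\ge-\delta$ on $\partial X_G$, $V>-\delta$ on $X\setminus X_G$, and $V>0$ outside $X$. The condition $\psi^\Delta$ requires $\Delta_t<-(a+\delta)/T$ for $t<t_G$.
- *Safety.* The condition $\psi^s$ requires $V\le0$ on $X_I$ and $V>0$ on $X_U$. The condition $\psi^\Delta$ requires $\Delta_t<(b-a)/T$ for $t<T$.
- *Reach-while-avoid.* Both conditions $\psi^s$ are imposed. The condition $\psi^\Delta$ is that of reachability, together with $\Delta_t<(b+\delta)/T$ for $t_G\le t<T$.

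The *violation set* of $V$ is
$$\mathcal V(V)=\{\xi\in\Xi:\ V\not\models\psi^s\wedge\psi^\Delta(\xi)\}.$$
Summing the increments along one trajectory, as in [1, Appendix A.1], gives
$$\xi\notin\mathcal V(V)\ \Longrightarrow\ \phi(\xi).\tag{1}$$

## 3 Data-Driven Certificates

Let $S=(\xi^1,\dots,\xi^N)$ consist of independent trajectories with an arbitrary common law $\mathbb P$. An *algorithm* is any map $\mathcal A$ from finite multisets of trajectories to candidate certificates. Randomized algorithms are covered by conditioning on the seed. Order-dependent algorithms are covered by attaching independent uniform labels to the samples and sorting by label.

### 3.1 Problem Statement

Write $V_N=\mathcal A(S)$, and let $R_N=\mathbb P(\mathcal V(V_N))$ be its risk.

**Problem 1.** Given $\beta\in(0,1)$, compute from $S$ a number that is at least $R_N$ with probability at least $1-\beta$.

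By (1), such a number also bounds $\mathbb P\{\xi:\neg\phi(\xi)\}$.

### 3.2 Probabilistic Guarantees

A *test* is a map $\mathcal W$ that assigns to each finite multiset $U$ a set $\mathcal W(U)\subseteq\Xi$ of flagged trajectories. The basic example is the *exact test* $\mathcal W(U)=\mathcal V(\mathcal A(U))$. A test with a tolerance appears in Section 4. The test and a depth $r\in\{1,2,\dots,\infty\}$ are fixed before the data are drawn.

**Definition 1 (Local Compression Set).** A set $\mathcal C\subseteq[N]$ is a *local compression set of depth $r$* for $S$ if every $D\subseteq[N]\setminus\mathcal C$ with $1\le|D|\le r$ satisfies

- (a) $\xi^i\notin\mathcal W(S_{-D})$ for all $i\in D$;
- (b) $\mathcal V(\mathcal A(S))\subseteq\mathcal W(S_{-D})$.

The smallest cardinality of such a set is denoted by $K_N$.

Thus, after a few samples outside $\mathcal C$ are deleted, the test flags none of the deleted samples and still flags every trajectory that violates $V_N$. The set $[N]$ always qualifies, so the definition places no restriction on $\mathcal A$. Every superset of a local compression set is again one.

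For $j\ge1$ let
$$H_r(j,v)=\sum_{l=0}^r\binom{j+l-1}{l}v^l .$$
This is the Taylor polynomial of degree $r$ of $H_\infty(j,v)=(1-v)^{-j}$. For $0\le k\le N$ define
$$F_r(k,v)=\frac{N-k}{N(k+1)}\sum_{l=0}^{r}\ \prod_{i=1}^{l}\frac{(N+i)\,v}{k+1+i},\tag{2}$$
$$\varepsilon_r(k,\beta,N)=\sup\{v\in[0,1]:\ F_r(k,v)\le1/\beta\}.$$

**Theorem 1 (Probabilistic Guarantees).** For every distribution, algorithm, test and depth $r$, and every $m\in\{0,\dots,N-1\}$,
$$\mathbb E\left[\frac{\binom{m}{K_N}}{\binom{N}{K_N}}\,H_r(N-m,R_N)\right]\le1.\tag{3}$$
Consequently, for every $\beta\in(0,1)$,
$$\mathbb P^N\Big\{\mathbb P\{\xi:\neg\phi(\xi)\}\le R_N\le\varepsilon_r(K_N,\beta,N)\Big\}\ge1-\beta.\tag{4}$$
The function $\varepsilon_r$ is nondecreasing in $k$, so $K_N$ may be replaced by the size of any local compression set, however it is found.

**Proof.** Suppose first that $r$ is finite. Fix $m$, and draw independent trajectories $\zeta^1,\dots,\zeta^{N+r}$ from $\mathbb P$.

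*Step 1: a family of events.* Let $\mathcal J$ consist of the sets $J$ with $[m]\subseteq J\subseteq[N+r]$ and $|J|=N$. Write $\zeta_J$ for the corresponding sample, in increasing order of indices. Call $G(J)=[\max J]\setminus J$ the set of *gaps* of $J$. Let $E_J$ be the event that

- $[m]$ is a local compression set of depth $r$ for $\zeta_J$, and
- $\zeta^i\in\mathcal V(\mathcal A(\zeta_J))$ for every $i\in G(J)$.

The sample $\zeta_J$ has the law of $S$ and is independent of the trajectories in the gaps. Hence, if $|G(J)|=l$,
$$\Pr(E_J)=\mathbb E\big[\mathbf 1\{[m]\text{ is a local compression set for }S\}\,R_N^{\,l}\big].\tag{5}$$
A set $J\in\mathcal J$ with $l$ gaps has largest element $N+l$, and its gaps form an arbitrary $l$-subset of $\{m+1,\dots,N+l-1\}$. For each $l\in\{0,\dots,r\}$ there are therefore $\binom{N-m+l-1}{l}$ such sets.

*Step 2: the events are disjoint.* Let $J\ne J'$ belong to $\mathcal J$. Let $i$ be the least element of their symmetric difference, say $i\in J'\setminus J$. Since $|J|=|J'|$, the set $J\setminus J'$ is non-empty, and its elements exceed $i$. So $i\in G(J)$.

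The sets $J\setminus J'$ and $J'\setminus J$ are non-empty and avoid $[m]$. Each has at most $r$ elements, because it lies in the complement of an $N$-subset of $[N+r]$. Deleting them from $\zeta_J$ and $\zeta_{J'}$, respectively, leaves the same multiset $U=\zeta_{J\cap J'}$.

On $E_J$, condition (b) gives $\zeta^i\in\mathcal V(\mathcal A(\zeta_J))\subseteq\mathcal W(U)$. On $E_{J'}$, condition (a) gives $\zeta^i\notin\mathcal W(U)$. Hence $E_J\cap E_{J'}=\varnothing$.

*Step 3: symmetrization.* Summing (5) over $\mathcal J$ yields, for $I=[m]$,
$$\mathbb E\big[\mathbf 1\{I\text{ is a local compression set for }S\}\,H_r(N-m,R_N)\big]\le1.\tag{6}$$
The samples are exchangeable, and $\mathcal A$ and $\mathcal W$ ignore their order. So (6) holds for every $m$-subset $I$ of $[N]$. If $K_N\le m$, the fraction of these subsets that contain a given smallest local compression set is
$$\binom{N-K_N}{m-K_N}\Big/\binom Nm=\binom m{K_N}\Big/\binom N{K_N}.$$
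If $K_N>m$, the right-hand side is zero. Averaging (6) over $I$ therefore proves (3).

A local compression set of depth $\infty$ is one of every finite depth. So (6), and hence (3), extends to $r=\infty$ by monotone convergence.

*Step 4: averaging over $m$.* The Vandermonde identity
$$\sum_{m=0}^{N-1}\binom mk\binom{N-m+l-1}{l}=\binom{N+l}{k+l+1}$$
gives
$$\frac1N\sum_{m=0}^{N-1}\frac{\binom mk}{\binom Nk}H_r(N-m,v)=\frac1{N\binom Nk}\sum_{l=0}^r\binom{N+l}{k+l+1}v^l=F_r(k,v).\tag{7}$$
Thus $\mathbb E[F_r(K_N,R_N)]\le1$. If $R_N>\varepsilon_r(K_N,\beta,N)$, then $F_r(K_N,R_N)>1/\beta$. By Markov's inequality this has probability at most $\beta$, and (1) completes the proof of (4).

Finally, $\binom mk/\binom Nk$ is nonincreasing in $k$. By (7) so is $F_r$, and hence $\varepsilon_r$ is nondecreasing in $k$. ∎

Three comments help to interpret the theorem.

1. The deleted samples do not act as an ordinary validation set. Validation on $r$ trajectories certifies at best the risk $1-\beta^{1/r}$. For fixed $k$, $r$ and $\beta$, the bound (4) is of order $1/N$.
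2. Take $r=1$ and the exact test, and suppose that $V_N$ is valid on all samples. Then $K_N$ is at most the number of *support samples*, those whose individual removal changes the output. That number therefore certifies the risk of any such algorithm. The wait-and-judge bound [11] uses it under a non-degeneracy assumption, and [10, Section 3] notes that the argument there does not extend to it. The price is a factor $1/\beta$, which Theorem 2 shows to be unavoidable.
3. The proof uses only that $\mathcal V(\mathcal A(\cdot))$ and $\mathcal W(\cdot)$ map multisets to sets. It applies unchanged to other learning and scenario problems.

### 3.3 Choice of Depth

We next quantify how much depth is needed. The remaining proofs are in Appendix A.

**Proposition 1 (Explicit Bounds).**

1. For $k\le N/2$ and every integer $1\le l\le r$,
$$\varepsilon_r(k,\beta,N)\le\frac{k+l+1}{N}\left(\frac{2(k+1)}{\beta}\right)^{1/l}.\tag{8}$$
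In particular, if $r\ge\Lambda:=\ln(2(k+1)/\beta)$, then $\varepsilon_r(k,\beta,N)\le e(k+\Lambda+2)/N$.
2. Let $j=\lceil\sqrt{N\ln(2/\beta)}\,\rceil$ and $r\ge2j$. With probability at least $1-\beta$,
$$\min\{R_N,\tfrac12\}\le\frac{K_N+2j}{N}.$$

For risks below $1/2$, part 2 gives the $O(N^{-1/2})$ margin of [9] for every algorithm, at depth $O(\sqrt N)$.

**Theorem 2 (Lower Bound).** Fix $N$, $\beta$ and a finite $r$. Let $\tilde\varepsilon:\{0,\dots,N\}\to[0,1]$ be nondecreasing. Suppose that $\mathbb P^N\{R_N>\tilde\varepsilon(K_N)\}\le\beta$ for all safety problems and all algorithms, with the exact test at depth $r$. Then every $k\le N/2$ with $\tilde\varepsilon(k)<1$ satisfies
$$\frac{\tilde\varepsilon(k)}{1-\tilde\varepsilon(k)}\ge\varepsilon_r\big(k,\,2(k+r+1)\beta,\,N\big)\qquad\text{if }2(k+r+1)\beta<1,\tag{9}$$
$$\frac{\tilde\varepsilon(k)}{1-\tilde\varepsilon(k)}\ge\frac{k+r}{2eN}\,\beta^{-1/r}\qquad\text{if }\beta<(2e)^{-r}.\tag{10}$$

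For small risks, (9) says that Theorem 1 is optimal up to a factor $2(k+r+1)$ in $\beta$. By (10), the power $\beta^{-1/r}$ in (8) cannot be improved. In particular, no bound of order $(k+\ln(1/\beta))/N$ holds at depth $o(\ln(1/\beta))$ as $\beta\to0$.

## 4 Certificate Synthesis

Checking Definition 1 directly takes up to $\sum_{j=1}^r\binom Nj$ retrainings, which is practical only for very small $r$. We now describe how to avoid retraining.

### 4.1 Tests with a Tolerance

Each condition $\psi^\Delta(\xi)$ is a finite combination, by "and" and "or", of inequalities $p(V,\xi)<0$ or $p(V,\xi)\le0$. For reachability and reach-while-avoid, this follows by splitting over the value of $t_G$. Each $p$ is $4$-Lipschitz in $V$ for the supremum norm on $X$.

Replacing "and" by a maximum and "or" by a minimum gives a score $g$ such that
$$g(V,\xi)<0\ \Rightarrow\ V\models\psi^\Delta(\xi),\qquad |g(V,\xi)-g(V',\xi)|\le4\|V-V'\|_\infty .\tag{11}$$
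Fix $\gamma>0$ and a finite $r$, and use the test $\mathcal W(U)=\{\xi:g(\mathcal A(U),\xi)\ge-\gamma\}$.

**Proposition 2 (Computing a Local Compression Set).** Suppose that $V_N\models\psi^s$. Suppose also that numbers $\rho_1,\dots,\rho_N\ge0$, which may depend on $S$, satisfy
$$\|\mathcal A(S_{-D})-V_N\|_\infty\le\sum_{i\in D}\rho_i\qquad\text{whenever }|D|\le r.\tag{12}$$
Then the following is a local compression set of depth $r$:
$$\mathcal C=\{i:\ g(V_N,\xi^i)\ge-2\gamma\ \text{ or }\ 4r\rho_i>\gamma\}.\tag{13}$$

Only samples that lack a margin, or that have a large influence, are counted. All the others may still affect the certificate.

### 4.2 Gradient Descent

Let $V_\theta$ be a template with $\|V_\theta-V_{\theta'}\|_\infty\le L\|\theta-\theta'\|$. Let $l^s$ and $l^\Delta$ be differentiable losses for the two certificate conditions, and define the update
$$\Phi_U(\theta)=\theta-\alpha\nabla l^s(\theta)-\frac\alpha N\sum_{\xi\in U}\nabla_\theta l^\Delta(\theta,\xi).$$
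Let $q$ be a Lipschitz constant of $\Phi_U$ that is valid for all $|U|\le N$. The constants $L$ and $q$ concern the template and the losses, and require no knowledge of $f$. The initial parameter, the step size $\alpha>0$ and the number of iterations are fixed in advance.

**Algorithm 1.** Certificate and local compression set computation.

1. Set $\theta\leftarrow\theta_0$, and $\rho_i\leftarrow0$ for all $i$.
2. In each iteration, set $\rho_i\leftarrow q\rho_i+\frac{\alpha L}N\|\nabla_\theta l^\Delta(\theta,\xi^i)\|$ for all $i$, and then $\theta\leftarrow\Phi_S(\theta)$.
3. Return $V_N=V_\theta$. Return the set (13) if $V_N\models\psi^s$, and $[N]$ otherwise.

The numbers $\rho_i$ satisfy (12), by the perturbation recursion of [16] evaluated along the observed run (Appendix A.3). For non-convex losses one generally has $q>1$, so this estimate is useful only for short runs.

### 4.3 Averaging Mechanism

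A black-box synthesis routine whose outputs are bounded by $B$ on $X$ can be handled by sample-and-aggregate [17]. Give each trajectory an independent uniform label in $[M]$, run the routine on each label class, and average the $M$ outputs.

Deleting $D$ changes at most $|D|$ of these outputs, so (12) holds with $\rho_i=2B/M$. The labeled trajectories are independent and identically distributed, so Theorem 1 applies. If $M\ge8rB/\gamma$ and the average satisfies $\psi^s$, then (13) counts only the samples that lack a margin.

## 5 Comparison with Related Work

### 5.1 Preferent Compression as in [1, 7]

In [1], a sub-multiset $\mathcal C_N$ of $S$ is a compression set if $\mathcal A(\mathcal C_N)=\mathcal A(S)$. Its size is denoted by $C_N$. Preference means that if $U\subseteq U'$ and $\mathcal A(U)\ne\mathcal A(U')$, then $\mathcal A(U)\neq\mathcal A(U'\cup\{\xi\})$ for all $\xi$. Non-associativity means that a compression set which survives the addition of each of several samples also survives their joint addition.

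Theorem 1 of [1] certifies the level $\bar\varepsilon(C_N,\beta,N)$. Here $\bar\varepsilon(N,\beta,N)=1$, and for $k<N$ the number $\bar\varepsilon=\bar\varepsilon(k,\beta,N)\in[k/N,1)$ solves
$$\frac\beta2F_\infty(k,\bar\varepsilon)+\frac{\beta}{6N}\sum_{m=N+1}^{4N}\frac{\binom mk}{\binom Nk}(1-\bar\varepsilon)^{m-N}=1.\tag{14}$$
We have used (7) to rewrite the first sum of [1].

**Proposition 3 (Comparison).**

1. Suppose that $\mathcal A$ has the preference property and that $V_N$ is valid on all samples. With the exact test, $K_N\le C_N$ at every depth.
2. For $k<N$, we have $\varepsilon_\infty(k,\beta,N)<\bar\varepsilon$.
3. For $k<N$ and $\beta\le1/2$, we have $\varepsilon_r(k,\beta,N)<\bar\varepsilon$ as soon as
$$r\ge\frac{3(N\bar\varepsilon-k+1)}{1-\bar\varepsilon}.$$

Parts 1 and 2 show that Theorem 1 implies [1, Theorem 1]. By (7), $\varepsilon_\infty$ is exactly the function of [7, Theorem 4], so part 2 is due to Campi and Garatti. The new content lies in the finite depths.

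By [7, Proposition 8], for $\beta\le1/2$,
$$N\bar\varepsilon-k=O\Big(\sqrt{(k+1)\ln((k+1)/\beta)}+\ln(1/\beta)\Big).$$
So the depth in part 3 is bounded independently of $N$ whenever $\bar\varepsilon\le1/2$.

A finite depth can also be tried at no loss relative to [1]. Under the hypotheses of part 1 and for $\beta\le1/2$, the level
$$\min\{\varepsilon_\infty(C_N,2\beta/3,N),\ \varepsilon_r(K_N,\beta/3,N)\}$$
is valid with confidence $1-\beta$ by a union bound. By (16) below, it never exceeds $\bar\varepsilon(C_N,\beta,N)$.

### 5.2 Smallest Compression Sets

For $\beta<1/2$, the bounds of [1, 7, 9, 10] are all at least the compression size divided by $N$. This can be far above the risk, even for the smallest compression set.

**Proposition 4 (Separation).** Fix $\beta$ and a finite $r$. For each $N\ge2$ there are a safety problem and a non-convex scenario program satisfying all the hypotheses of [1, Theorem 1], such that the following hold with probability tending to one as $N\to\infty$.

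1. Every compression set has more than $N/2$ elements.
2. With the exact test, $\varepsilon_r(K_N,\beta,N)=O\big((\ln N)^{r+3}/N\big)$.

### 5.3 Leave-One-Out Methods and Stability

Step 2 of the proof of Theorem 1 compares two fits through a common subsample. For single deletions, this device underlies the analysis of the jackknife+ and jackknife-minmax [12]. That analysis controls the risk on average, and a high-confidence version for the jackknife+ is false in general [13]. The high-confidence bounds of [14, 15] assume stability over all data sets or under the unknown distribution. Definition 1 concerns only the observed data.

Summing disjoint events is the standard route to set-pair inequalities such as Tuza's [18]. Counting violators in an enlarged sample is in the spirit of the sampling lemma [19]. The uniform average over $m$ comes from [7, 11]. To our knowledge, the truncated inequality (3) and the resulting trade-off between depth and risk are new.

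## 6 Numerical Results

Table 2 evaluates the bounds at $N=1000$ and $\beta=10^{-5}$, the values used in [1]. The entries are evaluations of (2) and (14); we report no training experiments.

**Table 2.** Certified risk, rounded up to three decimals.

| $k$ | $r=5$ | $r=10$ | $r=20$ | $r=30$ | $r=\infty$ | [1] |
|---|---|---|---|---|---|---|
| 0 | 0.036 | 0.017 | 0.015 | 0.015 | 0.015 | 0.015 |
| 10 | 0.222 | 0.063 | 0.039 | 0.036 | 0.036 | 0.037 |
| 50 | 1 | 0.258 | 0.127 | 0.105 | 0.094 | 0.095 |

For $k=10$, the bound of [1] needs the output to survive the deletion of up to 990 samples. Theorem 1 gives a smaller bound from deletions of at most 30.

## 7 Conclusions

The compression guarantee for learned certificates needs no structural assumption on the synthesis algorithm. It is enough that the observed certificate tolerates a small number of deletions, and Theorems 1 and 2 nearly determine the risk that each number of deletions can certify. Two questions remain open: the exact worst-case confidence at finite depth, and how to find small local compression sets efficiently after long non-convex training runs.

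## A Proofs

### A.1 Proof of Proposition 1 – Explicit Bounds

1. Let $v$ be the right-hand side of (8). We may assume $v<1$. Since $k\le N/2$, the term of index $l$ in (2), including the prefactor, is at least
$$\frac1{2(k+1)}\Big(\frac{Nv}{k+l+1}\Big)^l=\frac1\beta.$$
The term of index $0$ is positive, so $F_r(k,v)>1/\beta$. As $F_r$ increases in $v$, (8) follows. The choice $l=\lceil\Lambda\rceil$ gives the second claim.

2. We may assume $j\le N$, since otherwise the claim is trivial. Put $m=N-j$ and $v=(K_N+2j)/N$, and suppose that $v<\min\{R_N,1/2\}$. Then
$$\frac{\binom m{K_N}}{\binom N{K_N}}=\prod_{i=0}^{j-1}\frac{N-K_N-i}{N-i}\ge\Big(1-v+\frac jN\Big)^j.$$
The numbers $(1-v)^j\binom{j+l-1}{l}v^l$, $l\ge0$, form a negative binomial law with mean $jv/(1-v)\le j$. Since $r\ge2j$, Markov's inequality gives
$$H_r(j,R_N)\ge H_r(j,v)\ge\tfrac12(1-v)^{-j}.$$
Because $1-v+j/N\le1$, we also have
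$$\frac{1-v}{1-v+j/N}\le1-\frac jN\le e^{-j/N}.$$
The variable inside the expectation in (3) is thus at least $\frac12e^{j^2/N}\ge1/\beta$. By (3), this has probability at most $\beta$. ∎

### A.2 Proof of Theorem 2 – Lower Bound

*Construction.* Take $X=[0,5]$, $X_I=[0,1]$, $X_U=[4,5]$, $f(x)=x+2$ and $T=1$, with $x(0)$ uniform on $X_I$. We identify a trajectory with its initial state.

Fix $v\in(0,1)$. Split $[0,1]$ into a left and a right interval in the ratio $v:(1-v)$. Split each piece in the same ratio, and continue. Let $W_h$ be the union of the closures of the left intervals created in round $h$. The events $\{x(0)\in W_h\}$, $h\ge1$, are independent and have probability $v$.

Put $W_\infty=\varnothing$ and
$$V^{(h)}(x)=\max\big\{0,\ 1-\operatorname{dist}\big(x,(W_h+2)\cup X_U\big)\big\}.$$
This function is continuous, and equals $0$ on $X_I$ and $1$ on $X_U$. So $\psi^s$ holds, and $\psi^\Delta$ reads $V^{(h)}(x(0)+2)<1$. Therefore $\mathcal V(V^{(h)})=W_h$.

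Let $\mathcal A_k(U)=V^{(h)}$, where $h\in\{1,2,\dots,\infty\}$ is the least index such that $W_h$ contains at most $k$ elements of $U$. Let $Z_h$ count the samples of $S$ in $W_h$. The variables $Z_1,Z_2,\dots$ are independent and binomial with parameters $(N,v)$. Write $\pi_j=\Pr\{Z_1=j\}$.

*Failure probability.* Take $v\in(\tilde\varepsilon(k),1)$. Let $h^*$ be the first index with $Z_{h^*}\le k+r$, which is finite almost surely. The event $E=\{Z_{h^*}\le k\}$ has probability
$$\Pr(E)=\frac{\sum_{j\le k}\pi_j}{\sum_{j\le k+r}\pi_j}.$$

On $E$, every $W_h$ with $h<h^*$ still contains more than $k$ samples after at most $r$ deletions. So $\mathcal A_k$ returns $V^{(h^*)}$ both before and after these deletions. The samples in $W_{h^*}$ then form a local compression set. Hence $K_N\le k$ and $R_N=v>\tilde\varepsilon(K_N)$ on $E$, which forces $\Pr(E)\le\beta$.

For $1\le j\le N$ we have $\pi_j/\pi_{j-1}\le Nv/((1-v)j)$, and $\pi_j=0$ for $j>N$. Therefore
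$$\frac1\beta\le1+\sum_{l=1}^r\frac{\pi_{k+l}}{\pi_k}\le Q\Big(\frac{Nv}{1-v}\Big),\qquad Q(u):=\sum_{l=0}^r\prod_{i=1}^l\frac u{k+i}.$$
Letting $v\downarrow\tilde\varepsilon(k)$ gives
$$Q(u^*)\ge\frac1\beta,\qquad u^*=\frac{N\tilde\varepsilon(k)}{1-\tilde\varepsilon(k)}.\tag{15}$$

*Proof of (9).* We have
$$\prod_{i=1}^l\frac u{k+i}=\frac{k+l+1}{k+1}\prod_{i=1}^l\frac u{k+1+i}.$$
Comparing with (2) and using $k\le N/2$ gives $Q(u)\le2(k+r+1)F_r(k,u/N)$. The polynomial $F_r(k,\cdot)$ is strictly increasing on $[0,\infty)$, so (15) implies (9).

*Proof of (10).* Let $u_0=\frac{k+r}{2e}\beta^{-1/r}$, which exceeds $k+r$. The largest term of $Q(u_0)$ is then the last one. Since $k+i\ge(k+r)i/r$ for $i\le r$, and $r!\ge(r/e)^r$, we have $\prod_{i=1}^r(k+i)\ge((k+r)/e)^r$. Using $r+1\le2^r$,
$$Q(u_0)\le(r+1)\Big(\frac{eu_0}{k+r}\Big)^r\le\frac1\beta .$$
As $Q$ is strictly increasing, (15) gives $u^*\ge u_0$. ∎

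### A.3 Proof of Proposition 2 and of (12) for Algorithm 1

Let $D$ avoid the set (13), with $1\le|D|\le r$. By (11) and (12),
$$|g(\mathcal A(S_{-D}),\xi)-g(V_N,\xi)|\le4\sum_{i\in D}\rho_i\le\gamma\qquad\text{for all }\xi.$$
For $i\in D$ we have $g(V_N,\xi^i)<-2\gamma$, so $g(\mathcal A(S_{-D}),\xi^i)<-\gamma$. This is condition (a).

If $\xi\in\mathcal V(V_N)$, then $g(V_N,\xi)\ge0$ by (11), because $V_N\models\psi^s$. So $g(\mathcal A(S_{-D}),\xi)\ge-\gamma$. This is condition (b).

For Algorithm 1, let $\theta_t$ and $\theta'_t$ be the iterates on $S$ and on $S_{-D}$. Then
$$\theta_{t+1}-\theta'_{t+1}=\Phi_{S_{-D}}(\theta_t)-\Phi_{S_{-D}}(\theta'_t)-\frac\alpha N\sum_{i\in D}\nabla_\theta l^\Delta(\theta_t,\xi^i).$$
By induction, $L\|\theta_t-\theta_t'\|\le\sum_{i\in D}\rho_i$ holds after every iteration. This gives (12). ∎

### A.4 Proof of Proposition 3 – Comparison

1. Let $\mathcal C_N\subseteq U\subseteq S$. If $\mathcal A(U)\ne\mathcal A(\mathcal C_N)$, then adding the remaining samples one at a time and applying preference gives $\mathcal A(S)\ne\mathcal A(\mathcal C_N)$, a contradiction. So $\mathcal W(S_{-D})=\mathcal V(V_N)$ whenever $D$ avoids the indices of $\mathcal C_N$. This gives (b). Condition (a) holds because $V_N$ is valid on all samples.

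2. For $m>N$ we have $\binom mk/\binom Nk\le(N/(N-k))^{m-N}$, and $1-\bar\varepsilon\le(N-k)/N$. Each of the $3N$ summands in (14) is therefore at most $1$. Hence
$$\Sigma:=F_\infty(k,\bar\varepsilon)\ge\frac{2-\beta}{\beta}>\frac1\beta.\tag{16}$$
The function $F_\infty(k,\cdot)$ is continuous and increasing on $[0,1)$, so $\varepsilon_\infty(k,\beta,N)<\bar\varepsilon$.

3. Write $\Sigma=\sum_{l\ge0}c_l$, where $c_l$ is the term of index $l$ in (2), including the prefactor. Let $\mu=\sum_l lc_l/\Sigma$, which is finite because $c_l/c_{l-1}\to\bar\varepsilon<1$. Summing the relation $(k+1+l)c_l=\bar\varepsilon(N+l)c_{l-1}$ over $l\ge1$ gives
$$(1-\bar\varepsilon)\mu=\bar\varepsilon(N+1)-(k+1)+\frac{(k+1)c_0}{\Sigma}\le N\bar\varepsilon-k+1,$$
where we used $(k+1)c_0\le1\le\Sigma$. Thus $\mu\le r/3$. For finite $r$, Markov's inequality gives $\sum_{l>r}c_l\le\Sigma\mu/(r+1)<\Sigma/3$. By (16) and $\beta\le1/2$,
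$$F_r(k,\bar\varepsilon)>\tfrac23\Sigma\ge\frac1\beta.$$
Continuity and monotonicity of $F_r(k,\cdot)$ give the claim. The case $r=\infty$ is part 2. ∎

### A.5 Proof of Proposition 4 – Separation

Use the construction of Appendix A.2 with $v=1-N^{-4/N}$ and the algorithm $\mathcal A_0$. This is the scenario program that minimizes $h$ subject to $V^{(h)}$ being valid on all samples.

The distribution has no atoms, and the output is valid on all samples. Preference holds because the optimal index cannot decrease when samples are added. Non-associativity holds because a solution that is feasible for each added sample is feasible for all of them together. Let $\hat h$ be the optimal index for $S$, which is finite almost surely.

1. Since $\pi_0=N^{-4}$, we have $\Pr\{\hat h\le N^3\}\le1/N$. Fix a set of at most $N/2$ indices. Each $W_h$ misses the corresponding samples with probability at least $(1-v)^{N/2}=N^{-2}$, independently over $h$. The probability that no $W_h$ with $h\le N^3$ misses them is thus at most $e^{-N}$.

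   There are at most $2^N$ such index sets. So, with probability at least $1-1/N-(2/e)^N$, every subsample of size at most $N/2$ returns an index at most $N^3<\hat h$. None of these subsamples is a compression set.

2. For each $h<\hat h$ with $Z_h\le r$, select one sample in $W_h$. After the deletion of at most $r$ unselected samples, every $W_h$ with $h<\hat h$ still contains a sample, so the output is unchanged. The selected samples therefore form a local compression set.

   The $Z_h$ are independent, so the expected number of indices with $1\le Z_h\le r$ before the first zero is $\sum_{l=1}^r\pi_l/\pi_0$. With $u=Nv/(1-v)=N(N^{4/N}-1)\sim4\ln N$, this gives
$$\mathbb E[K_N]\le\sum_{l=1}^r\frac{u^l}{l!}=O\big((\ln N)^r\big).$$
By Markov's inequality, $K_N\le(\ln N)^{r+1}$ with probability tending to one. The claim follows from (8) with $l=r$, since $(r+1)(1+1/r)\le r+3$. ∎
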